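# Sharp Limits of Score Rectification under Coordinatewise α-Stable Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian score-based generative models rest on a dimension-free guarantee: a small denoising loss implies a small sampling error. The Lévy-Itō Model of Yoon et al. uses α-stable noise with independent components and trains on a rectified label, ReELS, whose tails grow like $|\epsilon|^\beta$. In this paper, we determine how far rectification can be improved. For $1<\alpha<2$ and a fixed, sufficiently wide range of noise levels, we find the order of the largest excess loss from which some sampler reaches a fixed total variation accuracy on all compactly supported data in $\mathbb R^d$. It is $d^{-2/\alpha}$ for the Lévy score, $(\log d)^{1-2/\alpha}$ for the linear label, and $1/\log d$ for the best label with unit second moment. For the best label of growth $0\le\beta<\alpha/2$ it is $d^{-\min(1-\beta,\alpha-2\beta)/\alpha}$, up to a factor $\log d$ at $\beta=\alpha-1$. At $\beta=\alpha/2$, a new label and a continuous-time jump sampler give a dimension-free guarantee. Consequently, $\alpha/2$ is the smallest growth exponent that admits one.

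## 1 Introduction

Under Gaussian noise, Girsanov's theorem bounds the sampling error by the denoising score matching loss, with a constant that depends on neither the data nor the dimension [16, 3]. Heavy-tailed noise [5, 18, 14] offers several inequivalent regression labels, and a model has to choose among them. Yoon, Park, Kim and Lim [18] compare three labels for their Lévy-Itō Model (LIM): the Lévy score, the linear "BM score", and the Rectified Enhanced Lévy Score (ReELS), which replaces the decaying tails of the Lévy score by a sublinear power. They observe that the first gives divergent samples and that rectification removes the problem. This leaves open whether the defect lies in the sampler or in the label, and what the best rectification can achieve.

Later work mainly studies isotropic noise and particular samplers. The linear label learns the fractional score [19], and Popov et al. [11] correct the reverse SDE so that its marginals are exact. Hammani and Boyer [7] prove Wasserstein bounds with dimension-dependent constants and with the score error measured along the sampler. Cherkaoui et al. [4] analyze the discrete model of [14]. Bounds in relative entropy are available when one learns density ratios [13], or both a velocity and a score [1]; here the velocity corresponds to a label of linear growth. The closest negative results show that score matching at a single noise level can miss the weights of separated modes [17, 9]. With Gaussian noise, using all noise levels removes that obstruction.

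We show that independent α-stable components create an obstruction that survives all noise levels and applies to every sampler. We then prove matching positive results. To our knowledge, these are the first sharp bounds on the loss that a stable denoising label requires.

## 2 Limits of Score Rectification

### 2.1 Background

**Stable noise** Fix $1<\alpha<2$. Let $q$ be the density with characteristic function $e^{-|\xi|^\alpha}$, let $\nu(dy)=c_\alpha|y|^{-1-\alpha}dy$ be its Lévy measure, and put $\langle z\rangle=1+|z|$. The density $q$ is smooth, positive, even and unimodal, and [20]

$$q(z)\sim c_\alpha|z|^{-1-\alpha}\quad(|z|\to\infty),\qquad |q^{(k)}(z)|\le C_k\langle z\rangle^{-1-\alpha-k}.\tag{1}$$

The forward marginal of LIM is $a(t)X_0+\gamma(t)\epsilon$. After division by $a(t)$ it becomes

$$X_\sigma=X_0+\sigma\epsilon,\qquad \sigma=\gamma(t)/a(t),$$

where $X_0\sim\mu$ and $\epsilon_1,\dots,\epsilon_d\sim q$ are independent. We write $p_\sigma$ for the law of $X_\sigma$ and for its density. In one-dimensional formulas, $\epsilon$ denotes a single component.

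**Labels** A label is a measurable family of $q$-integrable maps $\psi_\sigma:\mathbb R\to\mathbb R^K$. It may depend on $d$, and the number $K$ of channels is arbitrary. The Lévy score is $S_\alpha=q'/q$, and the linear label is $\psi^{\rm lin}(z)=-z$. We also consider the classes

$$\mathcal P_\beta=\{\psi:\ |\psi_\sigma(z)|\le\langle z\rangle^\beta\text{ for all }\sigma,z\},\qquad \mathcal V=\{\psi:\ \mathbb E|\psi_\sigma(\epsilon)|^2\le1\text{ for all }\sigma\}.$$

ReELS equals $S_\alpha$ on an interval and $-\hat c\,\mathrm{sgn}(z)|z|^{\beta}$ outside it, with $0<\beta<1$. It is a constant multiple of a member of $\mathcal P_\beta$, and its variance is finite exactly when $\beta<\alpha/2$.

**Loss function** Regression on $\psi$ has the target $m_{\sigma,i}(x)=\mathbb E[\psi_\sigma(\epsilon_i)\mid X_\sigma=x]$. On a window $[\sigma_0,\sigma_1]$ of length $L=\log(\sigma_1/\sigma_0)$, the excess loss of a measurable network $\hat m$ is

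$$\mathcal E_\mu(\hat m)=\int_{\sigma_0}^{\sigma_1}\sum_{i=1}^d\mathbb E\,|\hat m_{\sigma,i}(X_\sigma)-m_{\sigma,i}(X_\sigma)|^2\,\frac{d\sigma}{\sigma}.\tag{2}$$

If the schedule of [18] is bounded below, so is $d\log\sigma/dt$. The excess of their loss (5), which is uniform in $t$, is then at most a constant times (2) over the same noise levels.

### 2.2 Tolerance of a Label

A *sampling rule* is any map from a network $\hat m$ and an initial law $\hat p_{\sigma_1}$ to an output law $\hat p_{\sigma_0}$. It may inspect the whole network and use unlimited computation. The *tolerance* $\mathsf T_d(\psi)$ is the supremum of the numbers $\delta$ for which some rule satisfies

$$\mathcal E_\mu(\hat m)\le\delta,\quad \mathrm{TV}(\hat p_{\sigma_1},p_{\sigma_1})\le\tfrac1{1000}\quad\Longrightarrow\quad \mathrm{TV}(\hat p_{\sigma_0},p_{\sigma_0})\le\tfrac1{20}$$

for every compactly supported $\mu$ on $\mathbb R^d$, with $\sup\emptyset=0$. For Gaussian noise and the linear label, the tolerance is at least an absolute constant [16, 3].

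**Theorem 2.1** (Tolerance of stable denoising labels)**.** Let $1<\alpha<2$. There is $L_0=L_0(\alpha)$ such that the following hold for each fixed $L\ge L_0$ and all large $d$, with constants depending only on $\alpha,\beta,L$.

(i) $\mathsf T_d(S_\alpha)\asymp d^{-2/\alpha}$.

(ii) If $0\le\beta<\alpha/2$ and $\beta\ne\alpha-1$, then

$$\sup_{\psi\in\mathcal P_\beta}\mathsf T_d(\psi)\asymp d^{-\theta},\qquad \theta=\frac{\min(1-\beta,\ \alpha-2\beta)}{\alpha}.$$

At $\beta=\alpha-1$ the same holds with an extra factor $\log d$ in the upper bound. If $\beta\ge\alpha/2$, the supremum is $\gtrsim1$.

(iii) $\sup_{\psi\in\mathcal V}\mathsf T_d(\psi)\asymp1/\log d$.

(iv) $\mathsf T_d(\psi^{\rm lin})\asymp(\log d)^{1-2/\alpha}$.

Parts (ii) and (iii) remain true for scalar labels, provided that these may depend on $\sigma$.

Parts (i)–(iii) are proved in Appendices A and B, and part (iv) in Appendix C. Since $\theta\le1/\alpha$, a good rectification gains a power of $d$ over the Lévy score, whichever sampler the latter is paired with. However, ReELS with any finite-variance exponent remains a power of $d$ behind Gaussian denoising. Part (iv) shows that the label of the exact fractional score also has no dimension-free guarantee.

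### 2.3 Samplers Attaining the Limits

For a symmetric Lévy measure $\kappa$, write $A_\kappa v(z)=\frac12\int[v(z+y)+v(z-y)-2v(z)]\kappa(dy)$. Define

$$\kappa_\beta(dy)=\alpha\min(1,|y|^{\beta-1})\nu(dy),\qquad \psi^\beta(z)=S_\alpha(z)+\frac1{q(z)}\int_{-\infty}^zA_{\kappa_\beta}q.\tag{3}$$

This is a smooth counterpart of ReELS. It is scalar, odd, independent of $d$ and $\sigma$, and asymptotic to $-c\,\mathrm{sgn}(z)|z|^\beta$ (see Theorem B.3).

**Theorem 2.2** (Sampling guarantees)**.** Let $1<\alpha<2$, $d\ge1$, $L>0$ and $R=2^J$ with $J\ge1$. Put $\Lambda=dLR^{-\alpha}$. There are explicit continuous-time Markov samplers such that, for every $\mu$ and every network with excess loss $\mathcal E$, the quantity $\mathrm{Err}=\mathrm{TV}(\hat p_{\sigma_0},p_{\sigma_0})-\mathrm{TV}(\hat p_{\sigma_1},p_{\sigma_1})$ satisfies the following bounds. The constants depend only on $\alpha,\beta$.

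(a) With the Lévy score, $\mathrm{Err}\lesssim R\sqrt{\mathcal E}+\sqrt\Lambda$.

(b) With $\psi^\beta$ and $0\le\beta<\alpha/2$, $\mathrm{Err}\lesssim\sqrt{R^{1-\beta}\mathcal E}+\Lambda$.

(c) For $0\le\beta\le\alpha/2$, there is a label in $\mathcal P_\beta$, independent of $\sigma$ and with $2J+1$ channels, for which $\mathrm{Err}\lesssim\sqrt{R^{\alpha-2\beta}\mathcal E}+\Lambda$.

In (b) the network controls the drift, as it does in LIM. In (c) it also controls the rates of jumps of dyadic sizes. The first method is optimal for $\beta<\alpha-1$, and the second for $\alpha-1<\beta<\alpha/2$. At $\beta=\alpha/2$, part (c) reads $\mathrm{Err}\lesssim\sqrt{\mathcal E}+\Lambda$, with a number of channels logarithmic in $dL/\Lambda$.

## 3 Example

Take the uniform law on $\{\pm1\}^d$ and reweight it by $1\pm\frac12\prod_ix_i$. At noise level $\sigma\asymp d^{-1/\alpha}$, a few coordinates receive a jump of order one, and the parity is lost. The modes are still far apart at that level. Only outlying coordinates can signal the loss, and the Lévy score is small on outliers. To defeat rectified labels, we fill the gaps between the modes with a thin background and replace the parity by a sum of phases.

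**Theorem 3.1** (Blindness at all noise levels)**.** Let $1<\alpha<2$ and $0\le\beta<\alpha/2$. For large $d$, there are a product law $\mu$ and two laws $\mu^\pm$ on $[-1,1]^d$ with $\mathrm{TV}(\mu^+,\mu^-)\ge1/4$ and the following property. For every $\psi\in\mathcal P_\beta$, the exact target $m$ of $\mu$ satisfies

$$\mathcal E_{\mu^\pm}(m)\lesssim d^{-\theta}$$

even when (2) is integrated over $0<\sigma<\infty$. There is an extra factor $\log d$ at $\beta=\alpha-1$. For the Lévy score, the parity example has the same property with the bound $d^{-2/\alpha}$.

Thus a network that treats all coordinates as independent has vanishing excess loss on two distant laws. See Corollary A.5.1 for the proof.

## 4 Conclusion

We have found how the admissible denoising loss depends on the dimension and on the growth of the label, for α-stable noise with independent components. Rectification gives a polynomial gain over the Lévy score, and a suitable label of growth $\beta$ admits a dimension-free guarantee exactly when $\beta\ge\alpha/2$.

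The results concern worst-case data and unclamped noise, and they do not address time discretization. The positive half of Theorem 2.1(iv) uses a nonconstructive rule. For the particular piecewise ReELS of [18], we prove only the upper bound on tolerance when $\beta<\alpha/2$. It remains open whether a scalar label independent of $\sigma$ can be optimal for $\alpha-1<\beta\le\alpha/2$.

# Appendix

The largest of $d$ stable components has size about $d^{1/\alpha}$, and this scale governs parts (i)–(iii) of Theorem 2.1. Appendix A hides a variable that jumps of this size destroy. Appendix B constructs samplers that account for all jumps up to this size. The linear label is limited by high frequencies instead, and Appendix C treats it separately.

Throughout, $\chi:\mathbb R\to[0,1]$ is smooth and even, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Differentiating $\mathbb Ev(t^{1/\alpha}\epsilon)$ at $t=1$ gives the standard identity

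$$\mathbb E[\epsilon v'(\epsilon)]=\alpha\,\mathbb E[A_\nu v(\epsilon)],\qquad v\in C_b^2(\mathbb R).\tag{4}$$

## A Indistinguishable Data Distributions

Dilating the data and the window together preserves the loss, the total variation distances and the label classes. We may therefore choose $\sigma_0$ freely.

### A.1 Two-Point Reduction

The first lemma is a form of Le Cam's two-point method. Let $F\in[-1,1]$ have mean zero, let $X_0\sim\mu$ be bounded, and let $(X_0,F)$ be independent of $\epsilon$. Put

$$u_\sigma=\mathbb E[F\mid X_\sigma],\qquad \mathrm{cov}_i=\mathrm{Cov}(\psi_\sigma(\epsilon_i),F\mid X_\sigma),\qquad \mathcal C=\int_{\sigma_0}^{\sigma_1}\sum_i\mathbb E|\mathrm{cov}_i|^2\frac{d\sigma}\sigma .$$

**Lemma A.1.** Let $\mu^\pm$ be the law of $X_0$ after reweighting by $1\pm F/2$, and let $m$ be the target of $\mu$. Then $\mathcal E_{\mu^\pm}(m)\le\mathcal C$. Moreover, $\mathsf T_d(\psi)\le\mathcal C$ whenever

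$$\mathbb E|u_{\sigma_0}|\ge\tfrac14,\qquad \mathbb E|u_{\sigma_1}|\le\tfrac1{250}.\tag{5}$$

*Proof.* Bayes' formula gives $p_\sigma^\pm=(1\pm u_\sigma/2)p_\sigma$ and $m_i^\pm-m_i=\pm\mathrm{cov}_i/(2\pm u_\sigma)$. The loss in coordinate $i$ is therefore $\mathbb E[|\mathrm{cov}_i|^2/(4\pm2u_\sigma)]\le\mathbb E|\mathrm{cov}_i|^2$.

Under (5), $\mathrm{TV}(p_{\sigma_1},p^\pm_{\sigma_1})=\mathbb E|u_{\sigma_1}|/4\le1/1000$. Thus the input $(m,p_{\sigma_1})$ is admissible for both laws when $\delta\ge\mathcal C$. Since $\mathrm{TV}(p^+_{\sigma_0},p^-_{\sigma_0})=\mathbb E|u_{\sigma_0}|/2\ge1/8$, no output is within $1/20$ of both. □

Next let $Y$ be a bounded real random variable, and let $f$ be a complex function with $|f(Y)|=1$ and $\mathbb Ef(Y)=0$. With $Y_\sigma=Y+\sigma\epsilon$, define

$$w(x)=\mathbb E[f(Y)\mid Y_\sigma=x],\qquad \mathrm{cov}(x)=\mathbb E[\psi_\sigma(\epsilon)(f(Y)-w(x))\mid Y_\sigma=x],$$

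$$\mathrm{mmse}(\sigma)=\mathbb E|f(Y)-w(Y_\sigma)|^2=1-\mathbb E|w(Y_\sigma)|^2,\qquad g(\sigma)=\mathbb E|\mathrm{cov}(Y_\sigma)|^2.$$

**Lemma A.2.** Suppose that $\mathrm{mmse}(\sigma)\asymp\sigma^\alpha$ on $(0,1]$, with constants depending only on $\alpha$. Let the coordinates of $X_0$ be independent copies of $Y$, and let $k\le d$. Take $F$ to be the real or the imaginary part of $\prod_{i\le k}f(X_{0,i})$, chosen so that $\mathbb E|F|\ge1/2$. Then

$$\sum_i\mathbb E|\mathrm{cov}_i|^2\le k\,g(\sigma)\,(1-\mathrm{mmse}(\sigma))^{k-1}.\tag{6}$$

There are $c_0,L_0$, depending only on $\alpha$, such that (5) holds if $\sigma_0=c_0k^{-1/\alpha}$, $L\ge L_0$ and $\sigma_1\le1$.

*Proof.* The choice of $F$ is possible because $|\mathrm{Re}\,z|+|\mathrm{Im}\,z|\ge|z|$. The posterior is a product law. Hence $\mathrm{cov}_i=0$ for $i>k$. For $i\le k$, it is the real or imaginary part of $\mathrm{cov}(x_i)\prod_{j\le k,\,j\ne i}w(x_j)$. This gives (6). Similarly,

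$$\mathbb E|F-u_\sigma|^2\le1-(1-\mathrm{mmse}(\sigma))^k\le k\,\mathrm{mmse}(\sigma),\qquad \mathbb Eu_\sigma^2\le e^{-k\,\mathrm{mmse}(\sigma)}.$$

Choose $c_0$ so that the first bound is at most $1/16$ at $\sigma_0$. Then choose $L_0$ so that the second is at most $250^{-2}$ at $\sigma_1$. □

We will integrate (6) using the bound, for fixed $r,c>0$,

$$\int_0^1 d\cdot\sigma^{r-1}e^{-c(d-1)\sigma^\alpha}\,d\sigma\lesssim d^{\,1-r/\alpha}.\tag{7}$$

### A.2 The Lévy Score

**Theorem A.3.** In the setting of Theorem 2.1, $\mathsf T_d(S_\alpha)\lesssim d^{-2/\alpha}$.

*Proof.* Let $Y$ be uniform on $\{\pm1\}$, let $f(y)=y$, and let $\sigma\le1$. Write $z_\pm=(x\mp1)/\sigma$, and let $\pi_\pm\propto q(z_\pm)$ be the posterior probabilities. Then

$$\mathrm{mmse}(\sigma)=4\mathbb E[\pi_+\pi_-]\asymp\mathbb E\min(\pi_+,\pi_-)=\mathbb P(\epsilon>1/\sigma)\asymp\sigma^\alpha,$$

and $\mathrm{cov}(x)=2\pi_+\pi_-(S_\alpha(z_+)-S_\alpha(z_-))$.

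For $x>0$ we have $z_-\ge\max(|z_+|,1/\sigma)$. By (1), $\pi_-\lesssim\min(1,\sigma\langle z_+\rangle)^{1+\alpha}$ and $|S_\alpha(z_\pm)|\lesssim\langle z_+\rangle^{-1}$. The density of $Y_\sigma$ at $x$ is at most $q(z_+)/\sigma$. By symmetry,

$$g(\sigma)\lesssim\int\min(1,\sigma\langle z\rangle)^{2+2\alpha}\langle z\rangle^{-3-\alpha}dz\lesssim\sigma^{2+\alpha}.$$

Apply Lemmas A.1 and A.2 with $k=d$, and then (7). □

### A.3 Rectified Labels

Let $0<\eta\le1$, and let $M$ be a positive multiple of $8$. Put $I=\bigcup_{n\in\mathbb Z}[8n-1,8n+1]$. Define $\varpi$ to be $1$ on $I\cap[-M,M]$, $\eta$ on the rest of $[-M,M]$, and $0$ elsewhere. Let $Y$ have density $\varpi/Z$, where $Z=\int\varpi\in[M/2,2M]$.

Let $\varphi$ be the continuous function that equals $n\pi$ on $[8n-3,8n+3]$ and is affine between these intervals. Set $f=e^{\mathrm i\varphi}$. Then $f(y+8)=-f(y)$, so $\mathbb Ef(Y)=0$. Also $|f(x)-f(y)|\le2\min(1,|x-y|)$.

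**Lemma A.4.** Let $\sigma\le1$. Uniformly in $\eta$ and $M$, we have $\mathrm{mmse}(\sigma)\asymp\sigma^\alpha$. If $\psi\in\mathcal P_\beta$ with $0\le\beta<\alpha/2$, and $s=\alpha-\beta$, then

$$g(\sigma)\lesssim\eta\,\omega(\sigma)^2+\frac{\sigma^{2s}}\eta+\Big(\frac\sigma M\Big)^{\alpha/2-\beta},\qquad \omega(\sigma)=\begin{cases}\sigma,&s>1,\\ \sigma\log(e/\sigma),&s=1,\\ \sigma^s,&s<1.\end{cases}$$

*Proof.* The density of $Y_\sigma$ is $P/Z$, where $P(x)=\int\varpi(x-\sigma z)q(z)dz$. Given $Y_\sigma=x$, the density of $\epsilon$ is

$$\frac{\varpi(x-\sigma z)q(z)}{P(x)}\le\frac{q(z)}{P(x)},\qquad\text{and}\qquad P(x)\ge\eta\int_0^1q\quad\text{for }|x|\le M.\tag{8}$$

*The mean square error.* The estimator $f(Y_\sigma)$ gives $\mathrm{mmse}(\sigma)\le4\mathbb E\min(1,\sigma^2\epsilon^2)\lesssim\sigma^\alpha$. Conversely, every $x\in[-M,M]$ lies in some $[8n,8n+8]\subset[-M,M]$. The two unit intervals at its ends have $\varpi=1$ and carry the values $f=1$ and $f=-1$. On them, $\sigma^{-1}q((x-y)/\sigma)\gtrsim\sigma^\alpha$. Hence

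$$P(x)\,\mathbb E\big[|f(Y)-w(x)|^2\mid Y_\sigma=x\big]\gtrsim\sigma^\alpha\big(|1-w(x)|^2+|1+w(x)|^2\big)\ge2\sigma^\alpha .$$

Integrating over $[-M,M]$ and dividing by $Z$ gives the lower bound.

*Points outside the support.* Cauchy–Schwarz gives $|\mathrm{cov}(x)|^2\le\mathbb E[|\psi_\sigma(\epsilon)|^2\mid Y_\sigma=x]$. The density of $Y$ is at most $2/M$. Thus, for any label,

$$\mathbb E\big[|\mathrm{cov}(Y_\sigma)|^2;\,|Y_\sigma|>M\big]\le\mathbb E\big[|\psi_\sigma(\epsilon)|^2\min(1,2\sigma|\epsilon|/M)\big].\tag{9}$$

For $\psi\in\mathcal P_\beta$, the inequality $\min(1,t)\le t^{\alpha/2-\beta}$ bounds this by $C(\sigma/M)^{\alpha/2-\beta}$.

*Points inside the support.* Fix $|x|\le M$, write $P=P(x)$, and let $N=\{\sigma|\epsilon|\le1\}$. By (8), the contribution of $N^c$ to $\mathrm{cov}(x)$ is $O(\sigma^s/P)$. For the contribution of $N$ there are two cases.

If $\mathrm{dist}(x,I)\le1$, then $f(Y)=f(x)$ on $N$, so $|w(x)-f(x)|\lesssim\sigma^\alpha/P$. Since $|\psi_\sigma(\epsilon)|\le(2/\sigma)^\beta$ on $N$, the contribution is $O(\sigma^s/P)$.

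If $\mathrm{dist}(x,I)>1$, the density (8) is at most $\eta q/P\lesssim q$ on $N$. Hence $|w(x)-f(x)|\lesssim(\eta\sigma+\sigma^\alpha)/P$, and the contribution is at most a constant times

$$\frac{\eta\sigma}{P}\int_{|z|\le1/\sigma}\langle z\rangle^{1+\beta}q(z)dz+|w(x)-f(x)|\lesssim\frac{\eta\,\omega(\sigma)+\sigma^s}{P}.$$

In both cases $|\mathrm{cov}(x)|^2P\lesssim(\eta\omega+\sigma^s)^2/\eta$, by (8). Integrate over $[-M,M]$ and divide by $Z$. □

**Theorem A.5.** In the setting of Theorem 2.1, let $0\le\beta<\alpha/2$. Every $\psi\in\mathcal P_\beta$ satisfies $\mathsf T_d(\psi)\lesssim d^{-\theta}$, with an extra factor $\log d$ if $\beta=\alpha-1$.

*Proof.* Take $k=d$ and $M\asymp d^{4/(\alpha-2\beta)}$ in Lemmas A.2 and A.4. The term involving $M$ contributes $O(1/d)$ to $\mathcal C$, which is negligible because $\theta<1$. We bound the other terms over all of $(0,1]$ by (7).

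- If $s>1$, they contribute $O(\eta d^{1-2/\alpha}+\eta^{-1}d^{1-2s/\alpha})$. The choice $\eta=d^{(1-s)/\alpha}$ gives $O(d^{-(1-\beta)/\alpha})$.
- If $s<1$, the choice $\eta=1$ gives $O(d^{1-2s/\alpha})=O(d^{-(\alpha-2\beta)/\alpha})$.
- If $s=1$, the substitution $\sigma=d^{-1/\alpha}t$ gives $O(d^{1-2/\alpha}(\eta\log^2d+\eta^{-1}))$. Take $\eta=1/\log d$.

Lemma A.1 completes the proof. □

**Corollary A.5.1.** Theorem 3.1 holds.

*Proof.* The laws in Theorem A.5 do not depend on $\psi$, and $\mathrm{TV}(\mu^+,\mu^-)=\mathbb E|F|/2\ge1/4$. The proofs of Theorems A.3 and A.5 bound the integral of (6) over $(0,1]$.

For $\sigma\ge1$, we have $g(\sigma)\le\mathbb E|\psi_\sigma(\epsilon)|^2\lesssim1$. By stability, $Y_\sigma$ can be obtained from $Y_1$ by adding independent noise, so $\mathrm{mmse}(\sigma)\ge\mathrm{mmse}(1)\ge c$. If $\sigma\ge M$, boundedness of $S_\alpha$ shows that the posterior of $Y$ has density $1+O(M/\sigma)$ with respect to its prior. Thus $|w|\lesssim M/\sigma$. Here $M=1$ for the parity example.

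The integral of (6) over $[1,\infty)$ is therefore $O(d(1-c)^{d-2}(1+\log M))$, which is exponentially small. Dilate by $1/M$. □

### A.4 Labels with Bounded Second Moment

**Theorem A.6.** In the setting of Theorem 2.1, every $\psi\in\mathcal V$ satisfies $\mathsf T_d(\psi)\lesssim1/\log d$.

*Proof.* Fix the window $[c_0,c_0e^L]$. For each power of two $k\in[\sqrt d,d]$, take the law of Section A.3 with $\eta=1$, dilate it by $k^{1/\alpha}$, and apply Lemma A.2 with $k$ active coordinates. The noise level in undilated units is $\xi_k=\sigma k^{-1/\alpha}$. For large $d$ we have $\xi_k\le1$, and (5) holds. Let $\mathcal C_k$ be the resulting value of $\mathcal C$.

Inside the support, (8) bounds the posterior density of $\epsilon$ by $Cq$. Hence $|w(x)-f(x)|\lesssim\xi_k$ and

$$|\mathrm{cov}(x)|\lesssim\mathbb E\big[|\psi_\sigma(\epsilon)|\min(1,t_k)\big],\qquad t_k=\xi_k\langle\epsilon\rangle .$$

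Put $h(t)=\min(t,1/t)^{1-\alpha/2}$. By (1),

$$\mathbb E\frac{\min(1,t_k)^2}{h(t_k)}\lesssim\xi_k^\alpha\int_0^\infty\frac{\min(1,t)^2}{h(t)}\frac{dt}{t^{1+\alpha}}\lesssim\frac{\sigma^\alpha}k .$$

Cauchy–Schwarz now gives $k|\mathrm{cov}(x)|^2\lesssim\sigma^\alpha\,\mathbb E[|\psi_\sigma(\epsilon)|^2h(t_k)]$. The $t_k$ form a geometric progression, so $\sum_kh(t_k)\lesssim1$.

As $M\to\infty$, the integral of (9) over the window tends to zero by dominated convergence. Thus $\sum_k\mathcal C_k\lesssim1$ for large $M$. There are $\gtrsim\log d$ values of $k$, so Lemma A.1 applies with some $\mathcal C_k\lesssim1/\log d$. □

## B Sampling with Rectified Labels

### B.1 Stability of a Balanced Sampler

Fix $\lambda>0$, a symmetric Lévy measure $\kappa$, and finitely many probability laws $\Pi_j$. For $b\in\mathbb R$ and rates $r=(r_j)$, set

$$G_{b,r}v(z)=\lambda v''(z)+A_\kappa v(z)+bv'(z)+\sum_jr_j\int[v(z+y)-v(z)]\,\Pi_j(dy).$$

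A function $b\in L^2(q)$ and bounded functions $r_j$ are *$\zeta$-balanced* if

$$\big|\mathbb E[\epsilon v'(\epsilon)+G_{b(\epsilon),r(\epsilon)}v(\epsilon)]\big|\le\zeta\|v\|_\infty\qquad\text{for all }v\in C_b^2.\tag{10}$$

Let $\bar b_i,\bar r_{ij}$ be the conditional expectations of $b(\epsilon_i),r_j(\epsilon_i)$ given $X_\sigma$. Averaging conditional coefficients in this way is the principle of generator matching [8].

Let $\hat b_i(\sigma,x)$ and $\hat r_{ij}(\sigma,x)\ge\underline r_j>0$ be bounded measurable estimates. The sampler starts from $\hat p_{\sigma_1}$ and runs in the time $\tau=\log(\sigma_1/\sigma)\in[0,L]$ with generator

$$\hat{\mathcal G}\phi(x)=\sum_iG_{\hat b_i(\sigma,x),\hat r_i(\sigma,x)}\big[z\mapsto\phi(x+\sigma ze_i)\big](0).$$

Its law is obtained from the process with constant $b,r$ by Girsanov's change of drift and jump intensities [2].

**Lemma B.1.** If (10) holds, then $\mathrm{Err}\le2\sqrt{\mathcal K}+dL\zeta$, where

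$$\mathcal K=\int_0^L\sum_i\mathbb E\Big[\frac{(\hat b_i-\bar b_i)^2}{\lambda}+\sum_j\frac{(\hat r_{ij}-\bar r_{ij})^2}{\underline r_j}\Big]d\tau$$

and all coefficients are evaluated at $(\sigma,X_\sigma)$.

*Proof.* First suppose that $\hat b,\hat r$ are smooth with bounded derivatives. We may assume $\mathcal K\le1/4$ and $dL\zeta\le1$, since the claim is otherwise trivial. Let $\bar{\mathcal G}$ be the generator with coefficients $\bar b,\bar r$. Apply (10) to each $\epsilon_i$ with the other variables fixed, and then condition on $X_\sigma$. For $\phi\in C_b^{1,2}$, this gives

$$\Big|\frac{d}{d\tau}\mathbb E\phi_\tau(X_\sigma)-\mathbb E(\partial_\tau+\bar{\mathcal G})\phi_\tau(X_\sigma)\Big|\le d\,\zeta\,\|\phi_\tau\|_\infty.\tag{11}$$

Take $\phi_L\in C_b^\infty$ with $|\phi_L|\le1$. Let $\phi_\tau(x)$ be the expected terminal value of $\phi_L$ for the sampler started from $x$ at time $\tau$. Then $\phi\in C_b^{1,2}$, $|\phi|\le1$, and $(\partial_\tau+\hat{\mathcal G})\phi=0$. Moreover,

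$$\Gamma:=(\partial_\tau+\hat{\mathcal G})\phi^2\ge\sum_i\Big[\lambda\sigma^2(\partial_i\phi)^2+\sum_j\underline r_j\int(\phi(x+\sigma ye_i)-\phi(x))^2\,\Pi_j(dy)\Big].$$

Put $H=\int_0^L\mathbb E\Gamma(X_\sigma)d\tau$. Cauchy–Schwarz gives $\int_0^L\mathbb E|(\bar{\mathcal G}-\hat{\mathcal G})\phi|\,d\tau\le\sqrt{\mathcal KH}$. The derivatives and increments of $\phi^2$ are at most twice those of $\phi$, so the corresponding bound for $\phi^2$ is $2\sqrt{\mathcal KH}$.

Applying (11) to $\phi^2$ yields $H\le1+dL\zeta+2\sqrt{\mathcal KH}\le2+\sqrt H$. Hence $H\le4$. Applying (11) to $\phi$ then yields

$$\Big|\int\phi_L\,dp_{\sigma_0}-\int\phi_0\,dp_{\sigma_1}\Big|\le2\sqrt{\mathcal K}+dL\zeta.$$

Since $\int\phi_L\,d\hat p_{\sigma_0}=\int\phi_0\,d\hat p_{\sigma_1}$, taking the supremum over $\phi_L$ proves the claim.

For measurable coefficients, mollify in $(\tau,x)$. The bounds are preserved and the coefficients converge almost everywhere, so $\mathcal K$ converges. The original sampler has absolutely continuous marginals for $\tau>0$, because $\lambda>0$. By Girsanov's formula, its relative entropy with respect to the mollified sampler is at most a constant times the mean integrated squared difference of the coefficients along its path. This tends to zero by bounded convergence, so the output laws converge in total variation. □

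When a label is bounded, we clip each network output to the closed interval spanned by the corresponding channel. This does not increase the loss.

### B.2 Controlling the Drift

**Theorem B.2.** Theorem 2.2(a) holds.

*Proof.* We use annealed Langevin dynamics and treat the missing transport as a drift error, as in [6]. Take $\lambda=R^2$, no jumps, and

$$b(z)=\lambda S_\alpha(z)-z\chi(z/R),\qquad \hat b_i=\lambda\hat m_{\sigma,i}.$$

Since $\mathbb E[v''+S_\alpha v']=0$, the expectation in (10) equals $\int z(1-\chi(z/R))q\,v'$. Integration by parts and (1) give $\zeta\lesssim R^{-\alpha}$. By Jensen's inequality,

$$\mathcal K\le2\lambda\mathcal E+2dL\lambda^{-1}\mathbb E[\epsilon^2;|\epsilon|\le2R]\lesssim R^2\mathcal E+\Lambda .$$

Lemma B.1 gives the claim when $\Lambda\le1$, and the claim is trivial otherwise. □

The next sampler uses the nonlocal score of Lévy Langevin dynamics [15, 10] and the freedom to vary the reverse noise [11].

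**Theorem B.3.** For $0\le\beta<\alpha/2$, the label (3) satisfies $\psi^\beta(z)\sim-c\,\mathrm{sgn}(z)|z|^\beta$ with $c>0$, and Theorem 2.2(b) holds.

*Proof.* The function $A_{\kappa_\beta}q$ is smooth, even and integrable, with integral zero. Let $z\to\infty$. By (1) and Taylor's formula, the jumps $|y|\le z/2$ contribute $O(z^{-1-2\alpha})$ to $A_{\kappa_\beta}q(z)$. The term $q(z)\kappa_\beta(|y|>z/2)$ obeys the same bound. By dominated convergence, the remaining term is

$$\int_{|y|>z/2}q(z+y)\,\kappa_\beta(dy)\sim\alpha c_\alpha z^{\beta-2-\alpha}.$$

It dominates because $\alpha+\beta>1$. Integrating from $z$ to $\infty$ gives the asymptotics. In particular, $\psi^\beta\in L^2(q)$, and a constant multiple of $\psi^\beta$ lies in $\mathcal P_\beta$.

Integration by parts in (3) gives $\mathbb E[v''+A_{\kappa_\beta}v+\psi^\beta v']=0$. Take

$$\lambda=R^{1-\beta},\qquad \kappa=\lambda\kappa_\beta-\alpha\mathbf 1_{\{|y|\le R\}}\nu,\qquad b=\lambda\psi^\beta,$$

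with no learned jumps. The measure $\kappa$ is nonnegative by the choice of $\lambda$. By (4), condition (10) holds with $\zeta=2\alpha\nu(|y|>R)\lesssim R^{-\alpha}$.

Let $\hat b_i$ be $\lambda$ times the network output clipped to $[-N,N]$. Jensen's inequality gives

$$\mathcal K\le2\lambda\mathcal E+2\lambda dL\,\mathbb E(|\psi^\beta(\epsilon)|-N)_+^2 .$$

Choose $N$, independently of $\mu$, so that the last term is at most $\Lambda^2$. Apply Lemma B.1. □

### B.3 Controlling the Jumps

Jump rates are also learned in [8, 12, 13]. Here we choose exponential jumps, because the rates that produce a prescribed probability flux can then be written down and have the required growth.

**Theorem B.4.** Theorem 2.2(c) holds. Its label is continuous, vanishes at infinity, and satisfies $\|\psi(z)\|_1\le\langle z\rangle^\beta$, where $\|\cdot\|_1$ is the sum of the absolute values of the channels. If $\beta=\alpha/2$, then $\mathbb E\|\psi(\epsilon)\|_1^2\lesssim\log R$.

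*Proof.* Take $\lambda=1$ and $\kappa=0$. For $1\le j\le J$, let $\ell_j=2^j$, and let $\Pi_j^\pm$ be the law of $\pm\ell_j$ times a standard exponential variable. The corresponding jump operators are $D_j^\pm v(z)=\pm\int_0^\infty v'(z\pm y)e^{-y/\ell_j}dy$. If $\Phi$ and $\Phi'$ are continuous and integrable, Fubini's theorem gives

$$\int(\Phi/\ell_j\pm\Phi')\,D_j^\pm v=\pm\int\Phi\,v'.\tag{12}$$

*Base rates.* Give each of these jumps the base rate $\underline r_j^\pm=\ell_j^{-\alpha}$. Their total contribution to (10) is $\int v\varrho$, where

$$\varrho=2\sum_j\ell_j^{-\alpha}(q*h_j-q),\qquad h_j(y)=\frac{e^{-|y|/\ell_j}}{2\ell_j}.$$

We have $\sum_j\ell_j^{-\alpha}h_j\lesssim\langle\cdot\rangle^{-1-\alpha}\lesssim q$ and $q*q\lesssim q$. Thus $|\varrho|\lesssim q$ uniformly in $J$, and $\int\varrho=0$. Define $W(z)=-zq(z)+\int_{-\infty}^z\varrho$. Then

$$\mathbb E[\epsilon v'(\epsilon)]+\int v\varrho=-\int Wv',\qquad |W(z)|+\langle z\rangle|W'(z)|\lesssim\langle z\rangle^{-\alpha}.\tag{13}$$

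*Learned rates.* Put $W_j(z)=[\chi(z/\ell_j)-\chi(2z/\ell_j)]W(z)$. This function is supported in $\ell_j/2\le|z|\le2\ell_j$, and $|W_j|+\ell_j|W_j'|\lesssim\ell_j^{-\alpha}$. Define

$$\Phi_j^-(z)=\frac{C_0\ell_j^{-\alpha}}{\cosh(z/2\ell_j)},\qquad \Phi_j^+=\Phi_j^-+W_j,\qquad n_j^\pm=\Phi_j^\pm/\ell_j\pm(\Phi_j^\pm)'.$$

Since $|(\Phi_j^-)'|\le\Phi_j^-/(2\ell_j)$, a sufficiently large $C_0=C_0(\alpha)$ ensures

$$0\le n_j^\pm(z)\lesssim\ell_j^{-1-\alpha}e^{-|z|/2\ell_j}.\tag{14}$$

Set $r_j^\pm=\ell_j^{-\alpha}+n_j^\pm/q$ and $b=(q'+\chi W)/q$. By (12), the additional rates at scale $j$ contribute $\int W_jv'$ to (10). The diffusion and the drift contribute $\int\chi Wv'$. These terms telescope. Together with (13), they show that the expectation in (10) equals $-\int(1-\chi(z/R))Wv'$. Integration by parts gives $\zeta\lesssim R^{-\alpha}$.

*The label.* Define

$$\psi=c_1\Big(b,\ \big(\ell_j^\beta n_j^\pm/q\big)_{j,\pm}\Big).$$

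With $t_j=\langle z\rangle/\ell_j$, (14) gives $\ell_j^\beta n_j^\pm/q\lesssim\langle z\rangle^\beta t_j^{1+\alpha-\beta}e^{-t_j/2}$. The sum over $j$ is $O(\langle z\rangle^\beta)$, and $b$ is bounded. Hence $\|\psi(z)\|_1\le\langle z\rangle^\beta$ for a suitable $c_1=c_1(\alpha,\beta)>0$. Every channel is continuous and vanishes at infinity.

We also have $n_j^\pm/q\lesssim1$. When $\beta=\alpha/2$, it follows that $\|\psi(z)\|_1^2\lesssim\min(\langle z\rangle,R)^\alpha$, whose mean under $q$ is $O(\log R)$.

Finally, let $\hat m^{0}_i$ and $\hat m_i^{j,\pm}$ be the clipped network channels. Use $\hat b_i=\hat m^0_i/c_1$ and $\hat r_{ij}^\pm=\ell_j^{-\alpha}+\ell_j^{-\beta}\hat m_i^{j,\pm}/c_1$. Then $\mathcal K\le c_1^{-2}R^{\alpha-2\beta}\mathcal E$, and Lemma B.1 applies. □

**Corollary B.4.1.** The lower bounds on tolerance in Theorem 2.1(i)–(iii) hold, also for scalar labels.

*Proof.* In Theorem 2.2, take $R\asymp d^{1/\alpha}$ large enough that the term involving $\Lambda$ is at most $1/50$. Parts (a), (b) and (c) then allow losses of order $R^{-2}$, $R^{\beta-1}$ and $R^{2\beta-\alpha}$. This proves (i) and (ii), since $\mathcal P_{\alpha/2}\subset\mathcal P_\beta$ for $\beta\ge\alpha/2$. For (iii), divide the label of Theorem B.4 with $\beta=\alpha/2$ by $C\sqrt{\log R}$.

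It remains to replace the $K$ channels of Theorem B.4 by one. Divide the window into $n$ cells of equal length in $\log\sigma$. Within each cell, let $\varsigma(\sigma)$ spend equal time at every point of $\{\pm1\}^K$. The scalar label $\varsigma(\sigma)\cdot\psi$ is bounded by $\|\psi\|_1$, so it satisfies the same growth and moment bounds.

Given a clipped network $\tilde m$ for this label, define $\hat m_i$ on each cell as the cell average of $\varsigma(\sigma)\tilde m_{\sigma,i}$. The coordinates of $\varsigma$ are orthonormal on the cell. For each $\sigma'$ in it, Bessel's inequality gives

$$|\hat m_i-m_{\sigma',i}|^2\le\operatorname{avg}_\sigma|\tilde m_{\sigma,i}-\varsigma(\sigma)\cdot m_{\sigma',i}|^2 .$$

Fix $d$ and let $n\to\infty$. Because $zq'(z)/q(z)$ is bounded, the noise densities at two levels in one cell have ratio $1+o(1)$, uniformly in space. Also $\sup_z|\psi(tz)-\psi(z)|\to0$ as $t\to1$. Hence $p_\sigma/p_{\sigma'}=1+o(1)$ and $m_\sigma-m_{\sigma'}=o(1)$, uniformly in $x$ and $\mu$. Therefore $\mathcal E_\mu(\hat m)\le3\mathcal E_\mu(\tilde m)+o(1)$, and it suffices to take $n$ large. □

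## C The Linear Label

### C.1 A High-Frequency Example

**Theorem C.1.** For fixed $L\ge\log4$ and large $d$, $\mathsf T_d(\psi^{\rm lin})\lesssim(\log d)^{1-2/\alpha}$.

*Proof.* Choose $\sigma_0^\alpha=\frac14\log d$, so that $\sigma_1^\alpha\ge\log d$. Let $M\in2\pi\mathbb N$, let $\mu_0$ be uniform on $[-M,M]$, and let $\mu_1=(1+\frac12\cos y)\mu_0$. Write $p^0,p^1$ for their noisy densities and $\Delta$ for the difference of their targets. Bayes' formula gives

$$|\Delta(x)|\le\sigma^{-1}|\mathrm{Cov}(Y,\cos Y\mid Y_\sigma=x)|,\qquad Y\sim\mu_0 .$$

We first bound this covariance uniformly in $x$ and $M$. The posterior density $h$ is unimodal, and its mode $y_0$ is the point of $[-M,M]$ nearest to $x$. The total variations of the functions $h$ and $(y-y_0)h$ are $2h(y_0)$ and at most $2$, respectively. Integration by parts against $\cos y$ bounds the covariance by

$$2+2h(y_0)\int|y-y_0|h(y)dy .$$

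Put $D=\sigma+|x-y_0|$. By (1), $h(y)\asymp h(y_0)(1+|y-y_0|/D)^{-1-\alpha}$ on $[-M,M]$. Hence $h(y_0)\asymp1/\min(D,M)$ and, since $\alpha>1$, $\int|y-y_0|h\lesssim\min(D,M)$. The covariance is therefore $O(1)$.

Now fix $d$ and let $M\to\infty$. Uniformly over the window and over $|x|\le M-\sqrt M$,

$$\mathbb E[\cos Y\mid Y_\sigma=x]=e^{-\sigma^\alpha}\cos x+o(1),$$

$$\mathrm{Cov}(\epsilon,\cos Y\mid Y_\sigma=x)=\alpha\sigma^{\alpha-1}e^{-\sigma^\alpha}\sin x+o(1).$$

The other values of $x$ have probability $o(1)$, and $Y_\sigma$ is uniform modulo $2\pi$. Put $B(\sigma)=\int\sqrt{p^0p^1}$. For large $M$ we obtain, throughout the window,

$$1-B(\sigma)\asymp e^{-2\sigma^\alpha},\qquad \int\sqrt{p^0p^1}\,\Delta^2\lesssim\sigma^{2\alpha-2}e^{-2\sigma^\alpha}.$$

Let $F$ be a fair sign. Draw $X_0$ from $\mu_1^{\otimes d}$ if $F=1$, and from $\mu_0^{\otimes d}$ otherwise. Then $\mathbb E|u_\sigma|$ is the total variation distance between the two noisy product laws, so it lies between $1-B^d$ and $(1-B^{2d})^{1/2}$. This proves (5) for large $d$.

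Let $\pi_\pm$ be the posterior probabilities of $F=\pm1$. Then $|\mathrm{cov}_i|=2\pi_+\pi_-|\Delta(x_i)|$. Since $4\pi_+^2\pi_-^2\le\sqrt{\pi_+\pi_-}$, we get $\mathbb E|\mathrm{cov}_i|^2\le B^{d-1}\int\sqrt{p^0p^1}\Delta^2$. The substitution $t=de^{-2\sigma^\alpha}$ gives

$$\mathcal C\lesssim\int_{\sigma_0}^{\sigma_1}\sigma^{2\alpha-2}\,t\,e^{-ct}\,\frac{d\sigma}\sigma\lesssim\sigma_0^{\alpha-2}\int_0^\infty e^{-ct}dt\lesssim(\log d)^{1-2/\alpha}.$$

Apply Lemma A.1. □

### C.2 The Matching Guarantee

**Lemma C.2.** Let $\mu$ be a nonzero finite measure on $\mathbb R$, let $|f|\le1$, and put $p=q*\mu$ and $u=q*(f\mu)/p$. For all $\Omega\ge1$ and $x\in\mathbb R$,

$$|u'(x)|^2\lesssim\Omega^{2-\alpha}\int|u(x+y)-u(x)|^2\nu(dy)+e^{-\Omega^\alpha}.$$

*Proof.* Let $h$ be the Schwartz function with Fourier transform $\chi$, and put $h_\Omega(y)=\Omega h(\Omega y)$. Up to a unimodular constant, the Fourier transform of $q'-h_\Omega'*q$ is $\xi(1-\chi(\xi/\Omega))e^{-|\xi|^\alpha}$. This function and its first three derivatives have $L^1$ norm $O(e^{-\Omega^\alpha/2})$. Hence

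$$|q'-h_\Omega'*q|\lesssim e^{-\Omega^\alpha/2}\langle\cdot\rangle^{-3}\lesssim e^{-\Omega^\alpha/2}q .$$

Convolve with $(f-u(x))\mu$, evaluate at $x$, and divide by $p(x)$. Since $p(x-y)\lesssim\langle y\rangle^{1+\alpha}p(x)$, we obtain

$$|u'(x)|\lesssim\int|h_\Omega'(y)|\,\langle y\rangle^{1+\alpha}\,|u(x-y)-u(x)|\,dy+e^{-\Omega^\alpha/2}.$$

The claim follows from Cauchy–Schwarz and $\int h_\Omega'(y)^2\langle y\rangle^{2+2\alpha}|y|^{1+\alpha}dy\lesssim\Omega^{2-\alpha}$. □

**Theorem C.3.** For fixed $L$ and $d\ge3$, $\mathsf T_d(\psi^{\rm lin})\gtrsim(\log d)^{1-2/\alpha}$.

*Proof.* The rule selects any compactly supported $\mu'$ with $\mathcal E_{\mu'}(\hat m)\le\delta$ and $\mathrm{TV}(\hat p_{\sigma_1},p'_{\sigma_1})\le1/1000$, and outputs $p'_{\sigma_0}$. The true law $\mu$ is one candidate.

Let a fair sign $F$ decide whether $X_0\sim\mu$ or $X_0\sim\mu'$, and use the notation of Section A.1. With posterior probabilities $\pi_\pm$ and targets $m,m'$,

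$$\sum_i|\mathrm{cov}_i|^2=4\pi_+^2\pi_-^2|m-m'|^2\le\pi_+\pi_-|m-m'|^2\le\pi_+|m-\hat m|^2+\pi_-|m'-\hat m|^2 .$$

Thus $\mathcal C\le\delta$.

Put $V(\sigma)=\mathbb Eu_\sigma^2=\mathbb E[2Fu_\sigma-u_\sigma^2]$. By (1), $u_\sigma(x)$ has bounded derivatives on the window, so we may differentiate the last expression. The term $2\mathbb E[(F-u_\sigma)\partial_\sigma u_\sigma]$ vanishes. Conditioning on $X_\sigma$ in the remaining term gives

$$\sigma V'=2\mathbb E[(F-u_\sigma)\,\sigma\epsilon\cdot\nabla u_\sigma]=-2\sum_i\mathbb E[\sigma\partial_iu_\sigma\,\mathrm{cov}_i].\tag{15}$$

Alternatively, apply (4) to $2Fu_\sigma-u_\sigma^2$ in each coordinate, and then condition on $X_\sigma$. This gives

$$\sigma V'=-\alpha\sum_i\mathbb E\int\big(u_\sigma(X_\sigma+\sigma ye_i)-u_\sigma(X_\sigma)\big)^2\nu(dy).\tag{16}$$

After rescaling by $\sigma$, the restriction of $u_\sigma$ to any coordinate line has the form required by Lemma C.2. Take $\Omega^\alpha=\log d$, sum over the coordinates, and use (16) with $0\le V\le1$:

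$$\int_{\sigma_0}^{\sigma_1}\mathbb E|\sigma\nabla u_\sigma|^2\frac{d\sigma}\sigma\lesssim(\log d)^{2/\alpha-1}+L .$$

Also $V(\sigma_1)\le\mathbb E|u_{\sigma_1}|=\mathrm{TV}(p_{\sigma_1},p'_{\sigma_1})\le1/500$. By (15) and Cauchy–Schwarz,

$$\mathrm{TV}(p_{\sigma_0},p'_{\sigma_0})^2\le V(\sigma_0)\le\frac1{500}+C\sqrt{\delta\,(\log d)^{2/\alpha-1}} .$$

The right side is at most $1/400$ when $\delta$ is a sufficiently small constant times $(\log d)^{1-2/\alpha}$. □
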